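# Spurious Local Minima in Compressed Sensing using Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing with a generative model $G:\mathbb R^k\to\mathbb R^n$ estimates a signal by minimizing $\|AG(z)-y\|^2$. Bora, Jalal, Price and Dimakis proved that $O(k\log L)$ Gaussian measurements make the *global* minimizer accurate when $G$ is $L$-Lipschitz. We ask how far this extends to *local* minimizers, which are all that gradient descent can promise. Our main theorem is a lower bound for every smooth, nondegenerate generator. If the signals have effective rank $R$, then even without noise the objective typically has a local minimum nearly orthogonal to the signal, until the number of measurements reaches $R/\mathrm{poly}(k\log L)$. Here $R$ can be as large as $n$. With small adversarial noise, further measurements do not help, unless one subspace of dimension $O(k^2)$ captures a constant fraction of every signal. Two examples show that the dependence on $R$ and the dimension $k^2$ are essentially optimal.

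## 1 Introduction

In compressed sensing we wish to estimate $x^*\in\mathbb R^n$ from
$$y=Ax^*+\eta,$$
where $A$ has $m\le n$ rows and $\eta$ is noise. Bora, Jalal, Price and Dimakis [1] proposed to search the range of a generative model $G$, by minimizing
$$\mathrm{loss}(z)=\|AG(z)-y\|^2 .$$
Suppose that $G$ is $L$-Lipschitz on the unit ball of $\mathbb R^k$ and that $A$ is Gaussian with $m=O(k\log(L/\delta))$ rows. They proved that, with high probability,
$$\|G(\hat z)-x^*\|\le 6\min_z\|G(z)-x^*\|+3\|\eta\|+2\epsilon_{\rm opt}+2\delta, \tag{1}$$
where $\epsilon_{\rm opt}$ is the amount by which $\|AG(\hat z)-y\|$ exceeds its global minimum.

Their algorithm is gradient descent, for which they have no bound on $\epsilon_{\rm opt}$. The natural improvement is to prove (1), without that term, for every local minimizer. Results of this kind are known for special models. Worst-case hardness shows that some generators are bad, but many generators share the same range, and we may choose among them. One could hope that every class of signals has some generator with a good landscape.

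**Our Contributions:** We show that this hope fails for a reason that depends only on the signals. For a distribution $\mu$ on unit vectors, define the *effective rank*
$$R=1/\big\|\mathbb E_{x\sim\mu}\,xx^T\big\|\in[1,n].$$
When $R$ is large, every regular generator has spurious local minima.

Regularity is defined in Section 2. It asks that $G$ be locally bi-Lipschitz and locally close to a $D$-dimensional subspace. Smooth generators with nondegenerate Jacobian have $D=\binom{k+2}{2}$. As in [1], the parameter $L$ enters only through its logarithm. Throughout, $A$ has independent $N(0,1/m)$ entries, we enlarge $L$ so that $L\ge n\ge 2$, and we write
$$H=k\log L .$$

**Theorem 1.1.** For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $G$ be $(L,D)$-regular, let $\mu$ have effective rank $R$, and suppose
$$CH\le m\le \frac{R}{CH^4(H^2+D)} .$$
Draw $x^*\sim\mu$ independently of $A$, and let $y=Ax^*$. With probability at least $1-\epsilon$, the loss has a local minimizer $\hat z$ with
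$$|\langle G(\hat z),x^*\rangle|\le\epsilon,\qquad\text{and hence}\qquad \|G(\hat z)-x^*\|\ge1-\epsilon .$$
The same holds if any fixed $L$-Lipschitz regularizer $r(z)$ is added to the loss.

There is no noise here, and the signals may lie exactly in the range of $G$. The global minimizer of the loss is then essentially perfect, while $G(\hat z)$ is essentially no better than the zero vector. The regularizer $\lambda\|z\|^2$ used in the experiments of [1] is covered.

For instance, let $\mu$ be uniform on $e_1,\dots,e_n$, so that $R=n$. A smooth curve through these points has $k=1$ and $L=\mathrm{poly}(n)$, so (1) needs only $O(\log n)$ measurements. Yet *every* smooth regular generator with $H\le\mathrm{polylog}(n)$ has spurious local minima up to $m=n/\mathrm{polylog}(n)$.

The guarantee (1) allows arbitrary noise. If local minimizers are held to the same standard, the obstruction appears at much lower rank and persists up to $m=n$. Write $P_V$ for the orthogonal projection onto $V$.

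**Theorem 1.2.** Let $G$ be $(L,D)$-regular, let $\epsilon\in(0,1)$, and let $C\epsilon^{-2}H\le m\le n$ for a large absolute constant $C$. There is a subspace $V$ of dimension at most $D$ such that, for every unit vector $x^*$, the following holds with probability $1-e^{-\Omega(\epsilon^2m)}$. For some noise vector with $\|\eta\|\le\|P_Vx^*\|+\epsilon$, the loss has a local minimizer $\hat z$ with
$$\|G(\hat z)-x^*\|\ge\|x^*-P_Vx^*\|-\epsilon .$$

So if all local minimizers obey a bound like (1), then every unit signal in the range has $\|P_Vx^*\|=\Omega(1)$. For smooth generators, a *linear* model with $O(k^2)$ components must already explain a constant fraction of the data.

Section 5 shows that $R$ in Theorem 1.1 is optimal up to polylogarithmic factors, and that $k^2$ in Theorem 1.2 is optimal up to a constant.

## 2 Our Setting

Vector norms are Euclidean, and matrix norms are operator norms unless marked otherwise. The latent domain $Z$ is the closed unit ball of $\mathbb R^k$, and local minimizers are taken relative to $Z$. The proofs of both theorems work unchanged for any compact subset of the ball, including the sphere, which has no boundary.

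**Definition 1.** A map $G:Z\to\mathbb R^n$ is *$(L,D)$-regular* if it is $L$-Lipschitz, $\|G(z)\|\le2$ everywhere, and each $z\in Z$ has a linear subspace $V_z$ of dimension at most $D$ such that
$$\|G(z')-G(z)\|\ge\|z'-z\|/L\qquad\text{and}\qquad \mathrm{dist}(G(z'),V_z)\le L\|z'-z\|^3$$
for all $z'\in Z$ with $\|z'-z\|\le L^{-3}$.

Two classes of generators bounded by $2$ qualify.

* **Smooth generators.** Suppose the first three derivatives of $G$ are bounded by $L$, and the singular values of its Jacobian are at least $2/L$. Let $V_z$ be spanned by $G(z)$ and the first and second partial derivatives at $z$. Taylor's theorem gives regularity with $D=\binom{k+2}{2}$.
* **ReLU networks.** Suppose $G$ is $L$-Lipschitz, satisfies the first inequality, and has at most $j$ units changing sign in any ball of radius $L^{-3}$. On such a ball, the output is an affine function of $z$ and of those $j$ units. So $D=k+j+1$.

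## 3 Related Work

Kamath, Karmalkar and Price [2] and Liu and Scarlett [3] construct generators that require $\Omega(k\log L)$ measurements. Jalal et al. [4] give lower bounds for every prior in terms of covering numbers. These bounds are information-theoretic, so they cannot exceed what the global minimizer needs. Lei et al. [5] show that inverting a worst-case network is NP-hard. None of these results prevents a different generator for the same signals from having a good landscape.

On the positive side, Hand and Voroninski [6] prove that random expansive ReLU networks have descent directions outside two small neighborhoods. Daskalakis, Rohatgi and Zampetakis [7] reduce the expansion required. The outputs of these networks are positively correlated and have small effective rank, so there is no conflict with Theorem 1.1. Low-rank matrix sensing has no spurious local minima under restricted isometry [8, 9], and our second example adapts that result.

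Closest to Theorem 1.1 is the work of Ben Arous, Mei, Montanari and Nica [10]. They use the Kac–Rice formula to compute the *expected* number of uninformative local optima in the spiked tensor model. Subag [11] proves concentration results for the pure noise model. Bandeira et al. [12] obtain free-energy barriers for local Markov chains in Gaussian additive models. These arguments use the symmetry of the model. We prove existence with probability close to one, for a generator with no symmetry.

The dimension in Theorem 1.2 has a classical source. Kuiper [13] used the span of first and second derivatives to show that a tight smooth immersion of a closed $k$-manifold spans at most $k(k+3)/2$ dimensions. His idea handles $A=I$. Our difficulty is that there may be far fewer measurements than second derivatives.

We also borrow several techniques. The proof of Lemma 4.3 uses the total convex influence of De, Nadimpalli and Servedio [14], and the Gaussian rotation argument of Maurey and Pisier as applied by Ledoux [15]. The entropy budget in Lemma 4.4 follows the pinning lemma [16] and the analysis of Thompson sampling by Russo and Van Roy [17].

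## 4 Theoretical Results

We begin by discretizing. Put $t=L^{-12}$, take a $t^3$-net $\mathcal N$ of $Z$ with $\log|\mathcal N|=O(H)$, and let $X=G(\mathcal N)$. For $x\in X$, let $z_x\in\mathcal N$ be a preimage with the smallest value of the regularizer $r$, which may be identically zero. Write
$$V_x=V_{z_x},\qquad S_x=\{z\in Z:\|z-z_x\|=t\},\qquad f_A(x)=\|Ax-y\|^2+r(z_x).$$

We always assume $m\ge CH$. Since $L\ge n\ge m$, taking $C$ large makes $m$, $L$ and $H$ large. We write $o(1)$ for a quantity that tends to zero as $C\to\infty$.

By regularity, $x\in V_x$, and every $z\in S_x$ has a net point $z'$ whose image $x'=G(z')$ satisfies
$$\|P_{V_x}G(z)-x'\|\le2Lt^3,\qquad \|x'-x\|\ge t/(2L),\qquad r(z)\ge r(z_{x'})-Lt^3. \tag{2}$$

**Definition 2.** A point $x\in X$ is a *trap* for $(A,y)$ if
$$\|AP_{V_x}G(z)-y\|^2+r(z)\ \ge\ f_A(x)+L^4t^3\qquad\text{for all }z\in S_x .$$

Whether $x$ is a trap depends on $A$ only through its restriction to $V_x$. Traps certify local minima.

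**Lemma 4.1.** If $x$ is a trap and $\|A\|,\|y\|\le L$, then $\mathrm{loss}+r$ has a local minimizer $\hat z$ with $\|G(\hat z)-x\|\le Lt$.

The proofs for this section are in Appendix A. The condition on $A$ is mild, since $\|A\|\le2+\sqrt{n/m}$ with probability $1-e^{-m/2}$.

Traps are easy to find when there is no signal. In the *null model*, $y\sim N(0,I/m)$ is independent of $A$. Let $u=u(A)$ minimize $f_A$ over $X$. For $y\neq0$ it is almost surely unique, because each difference $f_A(x)-f_A(x')$ with $x\ne x'$ is a nonconstant polynomial in $A$.

**Lemma 4.2.** In the null model, $u$ is a trap with probability $1-o(1)$.

We would like this trap to survive when a signal is planted. It need not: a trap can be fragile at scale $L^{-O(1)}$, while planting perturbs the relevant part of $A$ by about $R^{-1/2}$. Our key lemma says that the fragility is confined to a few directions.

**Lemma 4.3.** Fix $\kappa\in(0,1)$ and $y$ with $\frac12\le\|y\|\le2$. With probability at least $1-\kappa-o(1)$ over $A$, there is a subspace $\Pi\ni u$ of dimension $O(H/\kappa)$ such that
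$$f_A(x)-f_A(u)\ \ge\ \Omega\Big(\frac{\kappa}{H\sqrt m}\Big)\,\mathrm{dist}(x,\Pi)\qquad\text{for all }x\in X .$$

The subspace $\Pi$ depends on $A$, but we can discover enough of it by sampling from the posterior. Write
$$A=A_0+\theta B,$$
where $A_0$ and $B$ are independent Gaussian matrices with entry variances $(1-\theta^2)/m$ and $1/m$. A *query procedure* is a randomized procedure of unlimited running time. It is given $y$ and $A_0$, and may ask for products $Bq$ with adaptively chosen vectors $q$.

**Lemma 4.4.** Fix $\epsilon\in(0,1)$ and $y$ with $\frac12\le\|y\|\le2$, and let $C$ be large in terms of $\epsilon$. Let $\theta=c\epsilon/H^2$ for a small absolute constant $c$. Some query procedure makes $O(H^2/\epsilon^3)$ queries and outputs $u(A)$ with probability at least $1-\epsilon$.

Now we plant a signal that such a procedure cannot notice. Draw $x^*\sim\mu$, $y\sim N(0,I/m)$ and $A_0$ independently. In the null model, $B$ is independent of all three. In the *planted model*, $B$ is conditioned on
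$$Bx^*=b:=(y-A_0x^*)/\theta .$$
Then $Ax^*=y$, while the restriction of $A$ to the orthogonal complement of $x^*$ is still Gaussian and independent of $y$. So $(x^*,A,y)$ has exactly the law in Theorem 1.1.

**Lemma 4.5.** Suppose a procedure makes at most $N$ queries, and $\zeta=mN/(\theta^2R)\le1$. Every event $\mathcal E$ determined by $x^*$ and by what the procedure sees satisfies
$$\mathbb P_{\rm planted}(\mathcal E)\ge\mathbb P_{\rm null}(\mathcal E)-O(\sqrt\zeta)-o(1).$$

Together these lemmas give Theorem 1.1. The procedure finds and checks a trap in the null model, so it does the same in the planted model.

For Theorem 1.2, we choose one candidate trap in advance. It is a trap whenever $A^T$ maps its residual into a certain convex set. The last lemma shows that small noise can achieve this, even if the set has far more than $m$ constraints.

**Lemma 4.6.** Let $K\subseteq\mathbb R^n$ be closed and convex, let $\|b\|\le3$ and $\epsilon\le1/100$, and let $g\sim N(0,I_n/m)$. Suppose $\mathbb E\,\mathrm{dist}(b+4g,K)\le\epsilon$. With probability $1-O(e^{-\Omega(\epsilon^2m)})$, some $\eta$ with $\|\eta\|\le20\epsilon$ satisfies $A^T(Ab+\eta)\in K$.

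## 5 Models

We describe two polynomial generators that show the limits of our theorems. The proofs are in Appendix B.

### 5.1 A tensor with a faint linear part

Let $k$ be large and odd, let $\nu=(3/4)^{k/4}$ and $n=k+k^k$, and set
$$G(z)=(\nu z,\ z^{\otimes k})/\sqrt{1+\nu^2}.$$
This map is $(n,\binom{k+2}2)$-regular. The signals are $x^*=G(a)$, with $a$ uniform on the unit sphere.

**Proposition 5.1.** These signals have $R\ge1/(2\nu^2)$, so $H$ and $D$ are polylogarithmic in $R$. With $m=O(R\log^7R)$ measurements, the following holds with high probability: for every signal, every local minimizer of the noiseless loss has error at most $1/n$.

Thus the upper limit on $m$ in Theorem 1.1 cannot be raised by more than a polylogarithmic factor in this example.

### 5.2 Rank-one matrices

After rescaling the latent ball, let $G(w)=(ww^T,\ w/k)$ on $\|w\|^2\le3/2$. For large $k$ this map is $(n,\binom{k+2}2)$-regular with $n=k^2+k$. The signals are the unit vectors $G(a)$, with $a$ in a uniformly random direction.

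**Proposition 5.2.** Every subspace $V$ has $\mathbb E\|P_Vx^*\|^2=O(1/k+\dim V/k^2)$. If $m\ge Ck$, then with high probability, for every signal and every $\eta$, every local minimizer has error $O(\|\eta\|+k^{-1/2})$.

Thus Theorem 1.2 becomes false for smooth generators if we require $\dim V=o(k^2)$.

## 6 Conclusion

For the global minimizer, the number of measurements is governed by $k\log L$. For local minimizers, the effective rank of the signals is an obstruction, whichever regular generator represents them.

Our theorems show that bad local minima exist. They do not bound the probability that a random initialization reaches one. They also say nothing about overparameterized models with $m\ll k\log L$, and we have not optimized the power of $H$ in Theorem 1.1. Within their range, any guarantee for gradient descent must use the initialization, the dynamics or a different objective.

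## References

1. A. Bora, A. Jalal, E. Price, A. G. Dimakis. Compressed sensing using generative models. ICML, 2017.
2. A. Kamath, S. Karmalkar, E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938.
3. Z. Liu, J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744.
4. A. Jalal, S. Karmalkar, A. G. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. ICML, 2021.
5. Q. Lei, A. Jalal, I. Dhillon, A. G. Dimakis. Inverting deep generative models, one layer at a time. NeurIPS, 2019.
6. P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. arXiv:1705.07576.
7. C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. arXiv:2006.04237.
8. S. Bhojanapalli, B. Neyshabur, N. Srebro. Global optimality of local search for low rank matrix recovery. arXiv:1605.07221.
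9. R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. arXiv:1704.00708.
10. G. Ben Arous, S. Mei, A. Montanari, M. Nica. The landscape of the spiked tensor model. arXiv:1711.05424.
11. E. Subag. The complexity of spherical $p$-spin models: a second moment approach. Ann. Probab., 2017.
12. A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. NeurIPS, 2022.
13. N. Kuiper. Minimal total absolute curvature for immersions. Invent. Math., 1970.
14. A. De, S. Nadimpalli, R. Servedio. Convex influences. ITCS, 2022.
15. M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. Bull. Sci. Math., 1994.
16. A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
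17. D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
18. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.
19. C. Borell. Convex measures on locally convex spaces. Ark. Mat., 1974.
20. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab., 2013.
21. C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. COLT, 2015.
22. E. Candès, Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory, 2011.

## Appendix A

We use Gaussian concentration, the Johnson–Lindenstrauss lemma, and the following standard facts.

**(F1)** A standard Gaussian vector conditioned on a convex set has covariance at most $I$ [18]. Its one-dimensional marginals are log-concave. A nonnegative log-concave variable has standard deviation at most a constant times its mean [19].

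**(F2)** Let $g_1,\dots,g_m$ be i.i.d. centered Gaussian vectors, and let $Y=\sum_i(g_i^TMg_i+\langle\ell_i,g_i\rangle)+\text{const}$. For $1\le\lambda\le m$, we have $|Y-\mathbb EY|\le O(\sqrt\lambda)\,\mathrm{sd}(Y)$ with probability at least $1-4e^{-\lambda}$.

To see this, note that the linear and quadratic parts are uncorrelated. The quadratic part has $m$ equal diagonal blocks, so its operator norm is at most its Frobenius norm divided by $\sqrt m$. Now apply the Hanson–Wright inequality [20].

**(F3)** There is an absolute constant $c_0\in(0,\frac12)$ such that every mean-zero Gaussian polynomial $Y$ of degree at most two has $\mathbb P(Y\ge2c_0\,\mathrm{sd}(Y))\ge c_0$. This follows from the hypercontractive bound $\mathbb EY^4\le81(\mathbb EY^2)^2$ and the Paley–Zygmund inequality.

**(F4)** (Gordon's inequality, as stated in [21].) Let the matrix $\Gamma$ and the vectors $g,h$ have independent standard normal entries. Let $w,\rho$ range over compact sets, and let $\psi(w,\rho)$ be continuous. Then
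$$\mathbb P\Big(\min_w\max_\rho\,[\rho^T\Gamma w+\psi]<0\Big)\le2\,\mathbb P\Big(\min_w\max_\rho\,\big[\|w\|\langle g,\rho\rangle+\|\rho\|\langle h,w\rangle+\psi\big]\le0\Big).$$

### A.1 Proof of Lemma 4.1

The function $w\mapsto\|Aw-y\|^2$ is $6L^2$-Lipschitz on the ball of radius $2$. For $z\in S_x$, replacing $P_{V_x}G(z)$ by $G(z)$ therefore changes it by at most $6L^3t^3<L^4t^3$. So the objective is strictly larger on $S_x$ than at $z_x$.

Its minimum over the compact set $\{z\in Z:\|z-z_x\|\le t\}$ is thus attained at some $\hat z$ with $\|\hat z-z_x\|<t$. This is a local minimizer, and $\|G(\hat z)-x\|\le Lt$. ∎

### A.2 Proof of Lemma 4.2

With probability $1-o(1)$, we have $\|A\|\le L$ and $\|A(x-x')\|\ge\frac12\|x-x'\|$ for all $x,x'\in X$. Fix such an $A$. The function
$$h(y)=\max_{x\in X}\big[2\langle y,Ax\rangle-\|Ax\|^2-r(z_x)\big]$$
is convex and $4L$-Lipschitz, and $2Au$ is a subgradient at $y$. Put $\tau=t/L^5$ and
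$$\Delta=\sum_{i=1}^m\big[h(y+\tau e_i)+h(y-\tau e_i)-2h(y)\big].$$

By Gaussian integration by parts, the second partial derivatives of $w\mapsto\mathbb Eh(y+w)$ are at most $4L\sqrt m$. Hence $\mathbb E\Delta\le4L^{5/2}\tau^2$. So with probability $1-o(1)$, both $\Delta\le L^3\tau^2$ and $\|y\|\le L$.

The $2m$ numbers $h(y\pm\tau e_i)-h(y)\mp2\tau(Au)_i$ are nonnegative and sum to $\Delta$. Also, for each $x'\in X$,
$$h(y\pm\tau e_i)\ge h(y)-\big(f_A(x')-f_A(u)\big)\pm2\tau(Ax')_i .$$
It follows that
$$f_A(x')-f_A(u)\ge2\tau\|A(x'-u)\|_\infty-\Delta .$$

Given $z\in S_u$, take $x'$ from (2). Then $\|A(x'-u)\|_\infty\ge t/(4L\sqrt m)\ge t/L^2$, so
$$f_A(x')-f_A(u)\ge t^2/L^7=L^5t^3 .$$
By (2), replacing $x'$ by $P_{V_u}G(z)$ and $r(z_{x'})$ by $r(z)$ loses at most $13L^3t^3$. Hence $u$ is a trap. ∎

### A.3 Proof of Lemma 4.3

**Reduction to a polyhedron.** Rotate $\mathbb R^m$ so that $y=\|y\|e_1$. Write the first row of $A$ as $g/\sqrt m$, where $g\sim N(0,I_n)$, and condition on the other rows. Then, for fixed numbers $h_x$,
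$$f_A(x)=\big(\|y\|-\langle g,x\rangle/\sqrt m\big)^2+h_x .$$

Let $\varphi(s)=(\|y\|-s/\sqrt m)^2$ for $s\le\sqrt m/4$, and continue $\varphi$ along its tangent line beyond that point. It is a bijection of $\mathbb R$ with slope at most $-1/(2\sqrt m)$ everywhere. With probability $1-e^{-\Omega(m)}$, the function $\tilde f(x)=\varphi(\langle g,x\rangle)+h_x$ equals $f_A$ on all of $X$. So it suffices to treat $\tilde f$. Let $u$ be its minimizer, with ties broken in a fixed order.

Let $\hat x=x/\|x\|$, taking any fixed unit vector if $x=0$. Write $g=s\hat u+w$ with $w\perp\hat u$. Given $(u,s)$, the value $\tilde f(u)$ is determined. So $w$ is a standard Gaussian in $\hat u^\perp$ conditioned on a polyhedron
$$W=\{w\in\hat u^\perp:\langle w,x\rangle\le b_x\text{ for all }x\in X\},$$
where $b_x=\varphi^{-1}(\tilde f(u)-h_x)-s\langle\hat u,x\rangle$. The bound on the slope of $\varphi$ gives
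$$\tilde f(x)-\tilde f(u)\ge\frac{b_x-\langle w,x\rangle}{2\sqrt m}. \tag{3}$$

**The polyhedron has few thin directions.** Define $p(x,s)=\mathbb P(u=x\mid\langle g,\hat x\rangle=s)$. Then $W$ has Gaussian measure $p=p(u,s)$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. By concavity of $p\log(1/p)$,
$$\mathbb E\log\frac1p=\sum_x\int p(x,s)\log\frac1{p(x,s)}\,d\gamma(s)\le\sum_x\mathbb P(u=x)\log\frac1{\mathbb P(u=x)}=O(H).$$
For any $J$ unit vectors $v_j$ determined by $(u,s)$, a union bound gives
$$\mathbb E\big[\max_j\langle w,v_j\rangle^2\,\big|\,u,s\big]=O(\log(2J/p)). \tag{4}$$

Let $\bar w$ and $\Sigma$ be the conditional mean and covariance of $w$ in $\hat u^\perp$, and let $T=n-1-\operatorname{tr}\Sigma$. By (4), $\mathbb E\|\bar w\|^2=O(H)$. Also $\mathbb Es^2\le\mathbb E\max_x\langle g,\hat x\rangle^2=O(H)$. Since
$$n=\mathbb E\|g\|^2=\mathbb E\big[s^2+\|\bar w\|^2+n-1-T\big],$$
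we obtain $\mathbb ET=O(H)$.

By (F1), $\Sigma\preceq I$. So $T\ge0$, and at most $2T$ eigenvalues of $\Sigma$ are below $\frac12$. Let $\Pi$ be spanned by their eigenvectors and $\hat u$, and let $Q=P_{\Pi^\perp}$. By Markov's inequality, $\dim\Pi=O(H/\kappa)$ with probability at least $1-\kappa/2$.

**Its boundary is small in the other directions.** Let facet $i$ of $W$ have outer unit normal $d_i$ and Gaussian surface area $a_i$. Let $\delta_i$ be the distance from $\bar w$ to its hyperplane. The divergence theorem, applied to $w-\bar w$ times the Gaussian density, gives
$$\sum_ia_i\delta_i=p\,\mathbb E\big[n-1-\langle w-\bar w,w\rangle\,\big|\,u,s\big]=pT .$$
The slack of $w$ in facet $i$ is nonnegative and log-concave. It has mean $\delta_i$ and variance $d_i^T\Sigma d_i\ge\frac12\|Qd_i\|^2$. By (F1), $\|Qd_i\|=O(\delta_i)$. Therefore
$$\sum_ia_i\|Qd_i\|=O(pT).$$

For an independent standard Gaussian $\xi$, consider the path
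$$w_\alpha=(I-Q)w+Q(w\cos\alpha+\xi\sin\alpha).$$
Before we condition on $w\in W$, each $w_\alpha$ is standard Gaussian. Its velocity is independent of it and has the law of $Q\xi$. By Rice's formula, the path exits through facet $i$ at expected rate $a_i\|Qd_i\|/\sqrt{2\pi}$. Dividing by $p$ gives $\mathbb P(w_\alpha\notin W\mid u,s)=O(\alpha T)$, and so
$$\mathbb P(w_\alpha\notin W)=O(\alpha H). \tag{5}$$

**Conclusion.** Let $\alpha\le1$, and define two events:

* $\mathcal B$: some $x\in X$ has $b_x-\langle w,x\rangle<\alpha\|Qx\|$;
* $\mathcal B'$: some $x\in X$ has $|\langle w,Qx\rangle|>\|Qx\|/\alpha$.

By (4), $\mathbb P(\mathcal B')=O(\alpha^2H)$. On $\mathcal B\setminus\mathcal B'$, a point $x$ witnessing $\mathcal B$ has $Qx\neq0$ and
$$\langle w_\alpha-w,x\rangle\ge-\tfrac\alpha2\|Qx\|+\langle\xi,Qx\rangle\sin\alpha .$$
With constant probability over $\xi$ we have $\langle\xi,Qx\rangle>3\|Qx\|$, and then $w_\alpha\notin W$. So (5) gives $\mathbb P(\mathcal B)=O(\alpha H)$.

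Take $\alpha$ to be a small multiple of $\kappa/H$, so that $\mathbb P(\mathcal B)\le\kappa/2$. Since $\|Qx\|=\mathrm{dist}(x,\Pi)$, the lemma follows from (3). ∎

### A.4 Proof of Lemma 4.4

The procedure works in rounds. At the start of a round, let $\mathcal F$ denote everything it has seen, and let $U$ be the span of its queries. Given $\mathcal F$, we have $A=\bar A+\theta BP_{U^\perp}$, where $\bar A$ is known and $BP_{U^\perp}$ retains its Gaussian law. The round has three steps.

1. Draw an independent sample $A'$ from the conditional law of $A$, and let $u'=u(A')$.
2. Marginally, $A'$ has the law of $A$. Let $\Pi'$ be the subspace that Lemma 4.3 gives for $A'$ with $\kappa=\epsilon/10$. If the lemma fails, let $\Pi'$ be the span of $u'$.
3. Query a basis of $\Pi'$, and set $U^+=U+\Pi'$.

Write $u=u(A)$ and $\mathcal G=(\mathcal F,A')$. We claim that
$$\mathbb P(u\ne u')>\epsilon\quad\Longrightarrow\quad I(u;\,BP_{U^+}\mid\mathcal G)=\Omega(\epsilon^2). \tag{6}$$

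The claim implies the lemma. The sample $A'$ carries no information about $u$ given $\mathcal F$. By the chain rule, the mutual informations in (6) sum over all rounds to at most $\log|X|=O(H)$. So one of the first $O(H/\epsilon^2)$ rounds has $\mathbb P(u\neq u')\le\epsilon$, and its index depends only on $y$. The procedure outputs $u'$ from that round. Each round uses $O(H/\epsilon)$ queries.

**Notation for the claim.** Let $Y_{x,x'}(A)=f_A(x)-f_A(x')$. Let $M_{x,x'}$ and $\sigma_{x,x'}$ be its mean and standard deviation given $\mathcal F$, or equivalently given $\mathcal G$. Put
$$Y_x^+=\mathbb E\big[Y_{x,u'}(A)\,\big|\,\mathcal G,BP_{U^+}\big],$$
and let $\tau_x$ be the standard deviation of $Y_{x,u'}(A)-Y_x^+$ given $\mathcal G$.

Write $x_\perp=x-P_{U^+}x$. Since $u'\in U^+$,
$$Y_{x,u'}(A)-Y_x^+=2\theta\langle Ax-\theta Bx_\perp-y,\ Bx_\perp\rangle+\theta^2\big(\|Bx_\perp\|^2-\|x_\perp\|^2\big). \tag{7}$$
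The two vectors in the inner product are independent given $\mathcal G$.

Both $Y_{x,x'}$ and (7) have the form in (F2), as functions of the rows of $BP_{U^\perp}$. So for some $\Lambda=O(\sqrt H)$ with $\Lambda\ge1$, the following hold with probability $1-o(1)$ for all $x,x'\in X$:
$$|Y_{x,x'}(A)-M_{x,x'}|\le\Lambda\sigma_{x,x'},\qquad|Y_{x,x'}(A')-M_{x,x'}|\le\Lambda\sigma_{x,x'},\qquad|Y_{x,u'}(A)-Y_x^+|\le\Lambda\tau_x . \tag{8}$$

With probability $1-o(1)$, we also have $\|\bar Ax\|\le\|Ax\|+\theta\|BP_{U^\perp}x\|\le5$ for all $x\in X$. When $\bar A$ obeys this bound, (7) gives
$$\tau_x=O(\theta/\sqrt m)\,\|x_\perp\|\le O(\theta/\sqrt m)\,\mathrm{dist}(x,\Pi'). \tag{9}$$

Call $x$ *exposed* if $x\ne u'$, $M_{x,u'}\ge0$ and $\Lambda\tau_x\le c_0\sigma_{x,u'}$. The set of exposed points is determined by $\mathcal G$.

**The true minimizer is often exposed.** Given $\mathcal F$, the pair $(u,u')$ is exchangeable, and $M_{x,x'}=-M_{x',x}$. Hence
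$$\mathbb P(u\ne u',\ M_{u,u'}\ge0)\ge\epsilon/2 .$$
Suppose that (8), (9) and Lemma 4.3 for $A'$ all hold. Since $Y_{u,u'}(A)\le0$, (8) gives $Y_{u,u'}(A')\le2\Lambda\sigma_{u,u'}$. Lemma 4.3 then gives
$$\mathrm{dist}(u,\Pi')=O(H\sqrt m\,\Lambda/\epsilon)\,\sigma_{u,u'} .$$
By (9) and the choice of $\theta$,
$$\Lambda\tau_u=O(\theta H^2/\epsilon)\,\sigma_{u,u'}\le c_0\sigma_{u,u'} .$$
So $u$ is exposed with probability at least $\epsilon/2-\epsilon/10-o(1)\ge\epsilon/4$.

**Exposure reveals information.** Let $\mathcal E$ be the event that $u$ is exposed and $Y_u^+\ge c_0\sigma_{u,u'}$. It is determined by $(\mathcal G,u,BP_{U^+})$.

Fix $\mathcal G$ and an exposed point $x$. Then $Y_x^+$ is a Gaussian polynomial of degree at most two. Its mean is nonnegative, and its variance is $\sigma_{x,u'}^2-\tau_x^2\ge\sigma_{x,u'}^2/2$. By (F3), $\mathbb P(Y_x^+\ge c_0\sigma_{x,u'}\mid\mathcal G)\ge c_0$. So if $u$ and $BP_{U^+}$ were independent given $\mathcal G$, then $\mathcal E$ would have probability at least $c_0\epsilon/4$.

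Under the true law, $\mathcal E$ and (8) imply
$$f_A(u)-f_A(u')\ge Y_u^+-\Lambda\tau_u\ge0 .$$
This is impossible, because $u\ne u'$ and $u$ is the unique minimizer. So $\mathbb P(\mathcal E)=o(1)$. Pinsker's inequality for these two laws gives (6). ∎

### A.5 Proof of Lemma 4.5

We may assume that the queries $q_1,q_2,\dots$ are orthonormal. Let $U$ be their span, and put $s=\|P_Ux^*\|^2$ and $v=BP_Ux^*$.

The triple $(x^*,y,A_0)$ has the same law in both models, so we condition on it. In the null model, $Bx^*$ has law $N(0,I/m)$ before the queries and $N(v,(1-s)I/m)$ after them. By Bayes' rule, on transcripts with $s<1$, the likelihood ratio of planted to null is the ratio of these two densities at $b$:
$$\ell=(1-s)^{-m/2}\exp\Big(\frac m2\|b\|^2-\frac{m\|b-v\|^2}{2(1-s)}\Big).$$
For $s\le\frac12$ this yields
$$1-\ell\le-\log\ell\le m\big(s\|b\|^2+2|\langle b,v\rangle|+\|v\|^2\big). \tag{10}$$

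In the null model, $U$ is independent of $x^*$, so $\mathbb Es\le N/R$. Given $(x^*,y,A_0)$, the vector $v=\sum_j\langle q_j,x^*\rangle Bq_j$ is a sum of martingale differences. Conditionally on this triple, therefore,
$$\mathbb E\|v\|^2=\mathbb Es,\qquad \mathbb E\langle b,v\rangle^2=\|b\|^2\,\mathbb Es/m .$$

The event $\mathcal A=\{s\le\frac12,\ \|b\|\le4/\theta\}$ has null probability at least $1-2N/R-o(1)$. The right side of (10), restricted to $\mathcal A$, has null expectation $O(\zeta+\sqrt\zeta)$. The lemma follows from $\mathbb P_{\rm planted}(\mathcal E)\ge\mathbb E_{\rm null}[\ell\,\mathbf 1_{\mathcal E\cap\mathcal A}]$. ∎

### A.6 Proof of Theorem 1.1

Run the procedure of Lemma 4.4 with error $\epsilon/4$, and call its output $u'$. If $\|y\|\notin[\frac12,2]$, which has probability $o(1)$, let it output any fixed point of $X$. Then query a basis of $V_{u'}$. The total number of queries is $N=O(H^2/\epsilon^3+D)$.

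Let $\mathcal E$ be the event that $u'$ is a trap and $|\langle u',x^*\rangle|\le\epsilon/2$. It is determined by $x^*$ and by what the procedure sees.

In the null model, $u'$ is independent of $x^*$, so $\mathbb E\langle u',x^*\rangle^2\le4/R=o(1)$. With Lemmas 4.2 and 4.4, this gives $\mathbb P_{\rm null}(\mathcal E)\ge1-\epsilon/4-o(1)$.

The upper bound on $m$ gives $\zeta=O(\epsilon^{-5}/C)=o(1)$. By Lemma 4.5, $\mathbb P_{\rm planted}(\mathcal E)\ge1-\epsilon/2$. In the planted model we also have $\|A\|,\|y\|\le L$ with probability $1-o(1)$. Lemma 4.1 then gives a local minimizer with
$$|\langle G(\hat z),x^*\rangle|\le\epsilon/2+Lt\le\epsilon . \qquad∎$$

### A.7 Proof of Lemma 4.6

Intersecting $K$ with a large ball, we may assume that $K$ is compact and $\mathbb E\,\mathrm{dist}(b+4g,K)\le2\epsilon$. Let $h_K$ be its support function. Write $b=\beta e$ with $\|e\|=1$ and $0\le\beta\le3$, and let $a=Ae$. Let $\mathcal R$ be the ball of radius $20\epsilon$ about $Ab=\beta a$.

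If $A^T\mathcal R$ misses $K$, a separating hyperplane shows that
$$\Phi:=\min_{\|v\|=1}\max_{\rho\in\mathcal R}\big[h_K(v)-\langle Av,\rho\rangle\big]<0 .$$
Write $v=se+w$ with $w\perp e$. Condition on $a$, and apply (F4) to each hemisphere $s=\pm\sqrt{1-\|w\|^2}$. We get $\mathbb P(\Phi<0)\le4\,\mathbb P(\Phi'\le0)$, where
$$\Phi'=\min_{\|v\|=1}\max_{\rho\in\mathcal R}\big[h_K(v)-\langle d,\rho\rangle-\|\rho\|\langle g',w\rangle\big],\qquad d=sa+\|w\|a' .$$
Here $a'\sim N(0,I_m/m)$ and $g'=P_{e^\perp}g$ are independent of each other and of $a$.

By Jensen's inequality, $\mathrm{dist}(b,K)$ and $\mathbb E\,\mathrm{dist}(b+4g',K)$ are at most $2\epsilon$. So with probability $1-O(e^{-\Omega(\epsilon^2m)})$, two things hold: $\mathrm{dist}(b+4g',K)\le3\epsilon$, and the Gram matrix of $(a,a')$ is within $\epsilon$ of the identity.

On this event, given $v$, choose $\rho=\beta a-10\epsilon d$. Then $\rho\in\mathcal R$, $\|\rho\|\le4$, and $\langle d,\rho\rangle\le\beta s-6\epsilon$. The bracket in $\Phi'$ is therefore at least
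$$6\epsilon+h_K(v)-\big\langle v,\,b+\|\rho\|g'\big\rangle\ \ge\ 6\epsilon-\mathrm{dist}(b+\|\rho\|g',K)\ \ge\ 3\epsilon .$$
The last step uses convexity of the distance on the segment from $b$ to $b+4g'$. Hence $\Phi'>0$. ∎

### A.8 Proof of Theorem 1.2

We take $r=0$. It suffices to prove the theorem for small $\epsilon$, with $O(\epsilon)$ in place of $\epsilon$ in the conclusions. Note that $\epsilon\ge L^{-1/2}$.

**Choosing the trap.** Let $g\sim N(0,I_n/m)$. We have $\|5g\|\le L/2$ with probability at least $\frac12$. So there is an $x\in X$ for which the set
$$W=\{w:\|w\|\le L/2,\ x\text{ is a nearest point of }X\text{ to }w\}$$
has $\mathbb P(5g\in W)\ge1/(2|X|)$. By Gaussian concentration,
$$\mathbb E\,\mathrm{dist}(5g,W)\le5\sqrt{2\log(2|X|)/m}\le\epsilon .$$
Take $V=V_x$. It depends on neither $x^*$ nor $A$.

For $z\in S_x$, put $q_z=P_VG(z)-x\in V$. By (2), $\|q_z\|\ge t/(3L)$, and every $w\in W$ has $\|w-x-q_z\|\ge\|w-x\|-2Lt^3$. Since $\|w-x\|\le L$, it follows that
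$$2\langle w-x,q_z\rangle\le\|q_z\|^2+4L^2t^3\le(1+\epsilon)\|q_z\|^2 .$$

Define the closed convex set
$$K=\big\{w:\ 2\langle w,q_z\rangle\le(1-2\epsilon)\|q_z\|^2\text{ for all }z\in S_x\big\}.$$
It contains $\lambda(W-x)$, where $\lambda=\frac{1-2\epsilon}{1+\epsilon}\ge\frac45$. Since $\|x-\lambda x\|\le6\epsilon$, Jensen's inequality gives
$$\mathbb E\,\mathrm{dist}(4g-x,K)\le\mathbb E\,\mathrm{dist}(5\lambda g-x,K)\le7\epsilon .$$

**Choosing the noise.** The set $K$ is invariant under translation by $V^\perp$. So Lemma 4.6 applies to $b=P_{V^\perp}x^*-x$, with $7\epsilon$ in place of $\epsilon$. Let $\eta'$ be the vector it provides, and set $\eta=\eta'-AP_Vx^*$. Then $y-Ax=Ab+\eta'$, and so $A^T(y-Ax)\in K$.

With probability $1-e^{-\Omega(\epsilon^2m)}$, we have $\|A\|\le L$, and $A$ preserves the norms of $x^*$, $P_Vx^*$ and all differences in $X$ up to a factor $1\pm\epsilon/4$. Then $\|\eta\|\le\|P_Vx^*\|+O(\epsilon)$ and $\|y\|\le L$. By (2), also $\|Aq_z\|^2\ge(1-\epsilon)\|q_z\|^2$. Therefore, for all $z\in S_x$,
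$$\|A(x+q_z)-y\|^2-\|Ax-y\|^2=\|Aq_z\|^2-2\langle A^T(y-Ax),q_z\rangle\ge\epsilon\|q_z\|^2\ge L^4t^3 .$$

So $x$ is a trap. Since $x\in V$, Lemma 4.1 gives a local minimizer with error at least $\|x^*-P_Vx^*\|-Lt$. ∎

## Appendix B

### B.1 Proof of Proposition 5.1

For independent uniform unit vectors $a,a'$,
$$\mathbb E\langle a,a'\rangle^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{k+2i}\le(3/4)^k=\nu^4 .$$
Bounding the operator norm by the Frobenius norm gives $1/R\le(\mathbb E\langle G(a),G(a')\rangle^2)^{1/2}\le2\nu^2$.

We now drop the factor $\sqrt{1+\nu^2}$. Put $v=z-a$, $\varrho=\|z\|$ and $s=\langle z,a\rangle$. Let $E=G(z)-G(a)$, and let $F$ be the derivative of $G$ at $z$ in direction $v$. Then $\|v\|^2=(\varrho^2-s)+(1-s)\le4$, and
$$\langle E,F\rangle=\nu^2\|v\|^2+k\big[\varrho^{2k-2}(\varrho^2-s)+s^{k-1}(1-s)\big].$$
Since $k-1$ is even, the bracket is at least

* $\varrho^{2k}/k$, if $s\le(1-\frac1k)\varrho^2$;
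* $\varrho^{2k-2}\|v\|^2/e$, if $(1-\frac1k)\varrho^2<s\le\varrho^2$;
* $\varrho^{2k-2}\|v\|^2$, if $s>\varrho^2$.

In all cases $\langle E,F\rangle\ge(\nu^2+\varrho^{2k}/4)\|v\|^2$. We also have $\|E\|\le2k\|v\|$. Since $\varrho^{k-1}\le2\varrho^k+\nu$,
$$\|F\|\le(\nu+k\varrho^{k-1})\|v\|\le2k(\nu+\varrho^k)\|v\| .$$
Hence $\langle E,F\rangle\ge\omega\|E\|\|F\|$ with $\omega=\nu/(32k^2)$.

For each fixed pair $(z,a)$, it follows that with probability $1-e^{-\Omega(\omega^2m)}$,
$$\langle AE,AF\rangle\ge\tfrac12\langle E,F\rangle\ge\tfrac12\nu^2\|v\|^2 .$$
When $\|A\|\le n$, all three expressions are $n^{O(1)}$-Lipschitz in $(z,a)$. Take a union bound over a net of mesh $n^{-O(1)}$, which has $e^{O(k^3)}$ pairs. With $m=O(\nu^{-2}k^7)$ we obtain $\langle AE,AF\rangle>0$ whenever $\|v\|\ge n^{-2}$.

At every such $z$, the loss strictly decreases toward $a$. So every local minimizer has $\|v\|<n^{-2}$, and its error is at most $2k/n^2\le1/n$. ∎

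### B.2 Proof of Proposition 5.2

The traceless part of $aa^T$ is isotropic in a space of dimension $\binom{k+1}2-1$. The rest of $x^*$ has squared norm at most $2/k$. This proves the first claim.

For the second claim we follow [9]. We regard matrices as vectors in the first block of $\mathbb R^n$, with the Frobenius norm. For $m\ge Ck$, with high probability $A$ preserves the squared norms of all matrices of rank at most two up to a factor $1\pm\frac1{20}$ [22], and has norm $O(1)$ on the second block. The error never exceeds $3$, so we may assume that $\|\eta\|$ is below a small constant.

Let $w$ be a local minimizer, and let $E=ww^T-aa^T$. For a direction $v\in\mathrm{span}(w,a)$ of bounded norm, let $F=wv^T+vw^T$. Up to errors $O(1/k)$, the first and second derivatives of $\frac12\mathrm{loss}$ along $v$ are
$$\langle AE-\eta,AF\rangle\qquad\text{and}\qquad\|AF\|^2+2\langle AE-\eta,A(vv^T)\rangle .$$

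Suppose $\|w\|^2=\frac32$, and take $v=w$. Then $\langle E,F\rangle\ge\frac32$ and $\|E\|_F\|F\|_F\le6$. So the first derivative is positive, and moving inward lowers the loss. Hence $w$ is an interior point.

Now take $v=w\mp a$, choosing the sign that makes $v$ shorter. Then $F=E+vv^T$, and
$$\|v\|^4\le\|w-a\|^2\|w+a\|^2\le2\|E\|_F^2 .$$
The first derivative vanishes and the second is nonnegative. Combining these conditions,
$$0\le\|A(vv^T)\|^2-3\|AE\|^2+2\langle\eta,AE+AF\rangle+O(1/k)\le-\tfrac34\|E\|_F^2+O\big(\|\eta\|\,\|E\|_F+1/k\big).$$
Thus $\|E\|_F=O(\|\eta\|+k^{-1/2})$. The second block adds only $O(1/k)$ to the error. ∎
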